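\documentclass{elsarticle}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}{Example}[section]

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\T}{\mathsf{T}}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\kmax}{k_{\max}}
\DeclareMathOperator{\diag}{diag}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\begin{document}

\begin{frontmatter}
\title{Stieltjes functions of symmetric M-matrices via one multilevel hierarchy of linear size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The action $f(A)v$ of a Stieltjes function can be approximated by solving shifted linear systems or, following Frommer, Kahl and Tsolakis, one block tridiagonal system built from a continued fraction. These authors left open how that system should be coarsened. We give an answer for symmetric nonsingular M-matrices $A\in\R^{m\times m}$. For $0<\varepsilon\le 1/2$ we construct one matrix $\Psi$ such that all resolvents $(A+\sigma I)^{-1}$, $\sigma\ge0$, and all Stieltjes functions of $A$ have the form $\Psi\Delta\Psi^\T$ with $\Delta$ diagonal, up to a factor $e^{\pm\varepsilon}$ in the Loewner order. Products with $\Psi$ and $\Psi^\T$ take $m\varepsilon^{-C}$ operations, where $C$ is an absolute constant. This bound involves neither the condition number nor the sparsity pattern of $A$. For diagonalizable pencils whose finite eigenvalues are real and nonpositive, $\Psi$ turns block Jacobi into a preconditioner for the continued fraction system, with eigenvalue bounds independent of $A$ and of the length of the fraction. No poles are needed. The counts refer to exact arithmetic and exclude a setup phase, which takes expected time polynomial in $m$, $1/\varepsilon$ and the logarithm of the condition number.
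\end{abstract}
\end{frontmatter}

\section{Introduction}
A Stieltjes function is given by a number $a\ge 0$ and a positive measure $\mu$ on $[0,\infty)$ with $\int(1+\sigma)^{-1}d\mu(\sigma)<\infty$. Its value at a symmetric positive definite matrix $A\in\R^{m\times m}$ is
\begin{equation}\label{eq:stieltjes}
 f(A)=aI+\int_{[0,\infty)}(A+\sigma I)^{-1}\,d\mu(\sigma).
\end{equation}
The powers $z^{-\alpha}$, $0<\alpha\le1$, belong to this class. See \cite{Higham,Survey} for applications and for methods to compute the action $f(A)v$ on a vector.

These methods treat the shifts in \cref{eq:stieltjes} either together or one at a time. A single Krylov subspace serves all shifts, but it admits only special preconditioners, such as polynomials in $A$ or an exact shifted inverse \cite{FRST,Ramirez}. Treating the shifts one at a time admits any preconditioner, at the price of providing one for each shift. Frommer, Kahl and Tsolakis \cite{FKT} proposed a third way. From a continued fraction approximating $f$ they build one block tridiagonal ``CF-matrix''. They analyze block Jacobi and block Gauss--Seidel as prospective multigrid smoothers for it, and they name the choice of a coarsening strategy as an open question. Since the CF-matrix contains all its shifts at once, this asks for a single hierarchy that is good for every shift.

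For elliptic problems on nested meshes, such hierarchies come from the geometry \cite{BPX,BPV,CNOS}. Less is known when only the matrix is given. Lee, Peng and Spielman \cite{LPS} proved that every symmetric, nonsingular, diagonally dominant M-matrix has a spectrally equivalent Cholesky factorization with $O(m)$ nonzeros. This settles one shift, and indeed one fixed Stieltjes function, see Remark~\ref{rem:fixed}. Covering all shifts in this way takes of the order of $\log\kappa$ factorizations, $\kappa$ being the condition number. Factors depending on $\kappa$ also enter the factorizations of fractional powers in \cite{CCLPT} and the spectral graph wavelets of \cite{HVG} when all scales are resolved. Updating one approximate inverse for changing shifts was proposed in \cite{BB}. We know of no earlier construction of linear size that is uniformly accurate in the shift for all symmetric M-matrices.

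In this paper we give one. Let $A$ be a symmetric nonsingular M-matrix and $0<\varepsilon\le1/2$. We construct $p\le m\varepsilon^{-C}$ vectors $\psi_j$, points $\lambda_j>0$ and real numbers $c_j$ such that
\begin{equation}\label{eq:main}
 e^{-\varepsilon}f(A)\preceq\sum_{j=1}^p c_jf(\lambda_j)\,\psi_j\psi_j^\T\preceq e^{\varepsilon}f(A)
 \quad\text{for every Stieltjes function } f.
\end{equation}
The matrix $\Psi=[\psi_1,\dots,\psi_p]$ and its transpose can be applied in $m\varepsilon^{-C}$ operations, with an absolute constant $C$. So $\Psi$ acts as a fast, redundant substitute for the eigenvector matrix. For fixed $\varepsilon$ its cost is of the optimal order $m$, even if $A$ is dense or has entries of widely different magnitudes. Replacing $f(\lambda_j)$ by the inverses of tridiagonal matrices gives a multilevel preconditioner for CF-matrices whose pencil is diagonalizable with nonpositive finite eigenvalues.

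The construction uses spectral sparsification \cite{BSS,DHS}, the elimination of strongly diagonally dominant subsets from \cite{LPS}, and Vaidya's idea of cutting up a maximum spanning tree, see \cite{BGHNT}. The main difficulty is that interpolation has to depend on the shift. A restricted right-hand side is therefore a function of the shift, and its description grows from level to level. We show that these functions can be compressed to linear total size without the errors building up.

Ours is a result on complexity in exact arithmetic. The exponent $C$ is large, and the setup time is polynomial, not linear. At accuracies much better than $\varepsilon$ one has to iterate, and an iteration has a cost proportional to the length of the continued fraction.

\Cref{sec:prelim} collects the facts we need about CF-matrices and M-matrices. In \cref{sec:hierarchy} we build the hierarchy, in fact for arbitrary increasing sequences of diagonal shifts. \Cref{sec:functions} derives \cref{eq:main} and the preconditioner, and \cref{sec:examples} applies the results to the two functions studied in \cite{FKT}.

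\section{CF-matrices and M-matrices}\label{sec:prelim}
The symbol $\preceq$ denotes the Loewner order, while $\le$ between matrices is meant entrywise. We write $B\approx_\varepsilon B'$ if $e^{-\varepsilon}B'\preceq B\preceq e^{\varepsilon}B'$, and $\norm{x}_B^2=x^\T Bx$. The letter $C$ stands for absolute constants that may change from line to line. An \emph{operation} is an addition or a multiplication by a stored number.

The continued fractions considered in \cite[Section~4]{FKT} lead to pencils $T_n(z)=T_n^{(0)}-zT_n^{(1)}$ with tridiagonal matrices of size $n+1$, which represent the rational function $r(z)=e_1^\T T_n(z)^{-1}e_1$. The \emph{CF-matrix} $T_n(A)=T_n^{(0)}\otimes I-T_n^{(1)}\otimes A$ satisfies
\[
 r(A)v=(e_1^\T\otimes I)\,T_n(A)^{-1}(e_1\otimes v).
\]

A symmetric nonsingular M-matrix is a positive definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative. If, in addition, its row sums are nonnegative, it is called an \emph{SDDM matrix}. Let $S$ be an SDDM matrix indexed by a set $V$ of nodes, with row sums $\varphi_i$ and with $w_{il}=-S_{il}$ for $i\neq l$. Then
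\begin{equation}\label{eq:form}
 \norm{x}_S^2=\sum_{i<l}w_{il}(x_i-x_l)^2+\sum_i\varphi_ix_i^2 .
\end{equation}
We view $\varphi_i$ as the weight of an edge from $i$ to an extra node $*$, and always put $x_*=0$. The local energies $\mathcal E_i(x)=\varphi_ix_i^2+\sum_{l\ne i}w_{il}(x_i-x_l)^2$ sum to at most $2\norm{x}_S^2$.

We write $x_U$ for the restriction of $x$ to $U$, extended by zero where needed. If $x$ is supported on a union of disjoint sets $U$, then \cref{eq:form} gives the first of the inequalities
\begin{equation}\label{eq:blocks}
 \norm{x}_S^2\le2\sum_U\norm{x_U}_S^2,\qquad
 \sum_U\norm{u_U}_{S_{UU}^{-1}}^2\le2\norm{u}_{S^{-1}}^2 .
\end{equation}
The second one, for arbitrary $u$, follows by duality.

\begin{definition}
SDDM matrices $S(0),\dots,S(\kmax)$ on $V$ form a \emph{monotone family} if each difference $S(k)-S(k-1)$ is positive semidefinite and entrywise nonnegative.
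\end{definition}

Adding increasing diagonal matrices to an SDDM matrix produces a monotone family. The wider class has the advantage of being closed under elimination.

\begin{lemma}\label{lem:schur}
Let $S$ be a monotone family on $V$, let $X\subset V$, and let $\emptyset=Z(0)\subset Z(1)\subset\dots\subset V\setminus X$. For $x\in\R^X$ let $P(k)x$ be the extension of $x$ to $V$ of least $S(k)$-norm that vanishes on $Z(k)$. Put $S'(k)=P(k)^\T S(k)P(k)$. Then $0\le P(k)\le P(k-1)$, the row sums of $P(k)$ are at most $1$, the $S'(k)$ form a monotone family, and
\begin{equation}\label{eq:increment}
 S'(k)-S'(k-1)\ge P(k)^\T\bigl(S(k)-S(k-1)\bigr)P(k).
\end{equation}
\end{lemma}
\begin{proof}
Suppose first that all $Z(k)$ are empty, and let $Y=V\setminus X$. The rows of $P(k)$ in $Y$ are $S(k)_{YY}^{-1}(-S(k)_{YX})$. Both factors are nonnegative and decrease entrywise with $k$, and $S(k)\one\ge0$ gives the bound on the row sums. The Schur complement $S'(k)$ is an SDDM matrix, and it increases in the Loewner order by its minimum property. Since $S(k)P(k)$ vanishes in the rows $Y$,
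\[
 S'(k)-S'(k-1)=P(k)^\T\bigl(S(k)-S(k-1)\bigr)P(k-1),
\]
which implies \cref{eq:increment}. In general, add $t$ to the diagonal entries of $S(k)$ in $Z(k)$ and let $t\to\infty$.
\end{proof}

We use the following extension of the theorem of Batson, Spielman and Srivastava \cite{BSS}.

\begin{theorem}[de Carli Silva, Harvey and Sato \cite{DHS}]\label{thm:dhs}
Let $B_1,B_2,\dots$ be finitely many positive semidefinite matrices of size $d$ with sum $B$, and let $0<\gamma<1$. In polynomial time one can find numbers $s_e\ge0$, at most $Cd/\gamma^2$ of them nonzero, with $B\preceq\sum_es_eB_e\preceq(1+\gamma)B$.
\end{theorem}

For such numbers and all vectors $\xi,\xi'$ we also have
\begin{equation}\label{eq:bilinear}
 \Bigl|\sum_e(s_e-1)\,\xi^\T B_e\xi'\Bigr|\le\gamma\norm{\xi}_B\norm{\xi'}_B .
\end{equation}

\section{A hierarchy for monotone families}\label{sec:hierarchy}
The hierarchy is built in stages, each of which reduces the number of nodes by a large factor. We first choose the coarse nodes, then describe how right-hand sides are stored and restricted, and finally put the stages together.

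\subsection{Coarse sets}
\begin{lemma}\label{lem:coarse}
Let $S$ be an SDDM matrix on $N$ nodes and $Q\ge3$. There are a number $1\le D\le CQ^6$ and a set $X_0$ of at most $N/Q$ nodes with the following property. For every $X\supset X_0$, the set $Y=V\setminus X$ has a partition into \emph{blocks} $U$ of at most $D$ nodes, with targets $j(U)\in X\cup\{*\}$, such that
\begin{align}
 \sum_Uc_U\sum_{i\in U}(x_i-x_{j(U)})^2&\le D\norm{x}_S^2&&\text{for all }x\in\R^V,\label{eq:pointer}\\
 \sum_Uc_U\sum_{i\in U}G_{il}&\le D&&\text{for all }l\in Y.\label{eq:green}
\end{align}
Here $c_U=\norm{\one_U}_S^2$ and $G=S_{YY}^{-1}$.
\end{lemma}
\begin{proof}
Theorem~\ref{thm:dhs}, applied to the terms in \cref{eq:form}, gives a weighted graph $\mathcal H$ on $V\cup\{*\}$ with at most $CN$ edges whose quadratic form lies between $S/2$ and $S$. Let $\mathcal T$ be a spanning tree of $\mathcal H$ of maximum weight, rooted at $*$. We let $X_0$ be the union of three sets, each with at most $N/(3Q)$ nodes.

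The first set consists of the nodes of $V$ with more than $CQ$ neighbors in $\mathcal H$. For the second, repeatedly select a lowest node of $V$ whose subtree has at least $3Q$ nodes, and cut this subtree off. Removing the selected nodes and $*$ from $\mathcal T$ leaves components with at most $3Q$ nodes.

For the third, consider the random walk on the weighted graph of $S$. Let $\rho_l(X)$ be the expected number of distinct nodes that the walk from $l$ visits before it reaches $X\cup\{*\}$. Put every node into a set $X_1$ independently with probability $q=1/(12Q)$. Each newly visited node then stops the walk with probability $q$, so $\rho_l(X_1)$ has mean at most $1/q$. Hence $X_2=\{l:\rho_l(X_1)>q^{-2}\}$ has expected size at most $qN$. With probability at least $1/2$ we have $\abs{X_1\cup X_2}\le4qN$, and we take such a set $X_1\cup X_2$. As $\rho_l$ decreases when its argument grows, $\rho_l(X)\le144Q^2$ for all $X\supset X_0$ and $l\notin X$.

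Now fix $X$. For $i\in Y$ let $b_i$ be the largest number such that a path in $\mathcal T$ with all weights at least $b_i$ leads from $i$ to $X\cup\{*\}$. The block $U$ of $i$ consists of the nodes joined to $i$ by tree paths with all weights greater than $b_i$. It avoids $X\cup\{*\}$, and $b$ has a constant value $b_U$ on it. So the blocks partition $Y$, and each lies in one component $W$ of $\mathcal T$ restricted to $Y$.

The tree path between the ends of an edge of $\mathcal H$ contains no lighter edge. Therefore all edges of $\mathcal H$ leaving $U$ have weight at most $b_U$, and $c_U\le CQ^2b_U$. Let $j(U)$ be the first node in $X\cup\{*\}$ on an optimal path from some node of $U$. Every $i\in U$ is joined to $j(U)$ by at most $3Q$ tree edges, all incident to $W$ and of weight at least $b_U$. Thus $b_U(x_i-x_{j(U)})^2$ is at most $3Q$ times the energy of $x$ on the tree edges incident to $W$. These edge sets are disjoint for different $W$, and summation gives \cref{eq:pointer} with a constant $D_1\le CQ^4$.

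Taking $x$ to vanish on $X$, we deduce $c_UG_{ii}\le D_1$ for $i\in U$. The quotient $G_{il}/G_{ii}$ is the probability that the walk from $l$ visits $i$ before $X\cup\{*\}$. So the left side of \cref{eq:green} is at most $D_1\rho_l(X)\le144Q^2D_1$.
\end{proof}

\subsection{Right-hand sides depending on the index}
On the finest level the right-hand side is the input vector $v$ for all $k$. On coarser levels it depends on $k$, and we store only its changes.

\begin{definition}
A \emph{signal} on $V$ is a sequence
\[
 u(k)=u(\kmax)+\sum_{a:\ \omega_a>k}z_a\,e_{i_a},\qquad k=0,\dots,\kmax .
\]
Each \emph{jump} $a$ has a node $i_a$, an index $\omega_a\in\{1,\dots,\kmax\}$, a weight $\alpha_a>0$ and a value $z_a$. The values and the entries of $u(\kmax)$ are linear forms in $v$. Nodes, indices and weights do not depend on $v$. We put
\[
 \Phi(k)=\sum_{\omega_a\le k}\alpha_a\,e_{i_a}e_{i_a}^\T,\qquad
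 \Pi(k)=\sum_{\omega_a>k}\frac{z_a^2}{\alpha_a}.
\]
The signal is \emph{admissible} for a family $S$ if $\Phi(k)\preceq S(k)$ for all $k$.
\end{definition}

The quantity $\Pi$ measures how well an admissible signal can be compressed. We will often use that, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
 \Bigl(\sum_az_a\Bigr)^2\Big/\sum_a\alpha_a\le\sum_az_a^2/\alpha_a .
\end{equation}

\subsection{Sparse interpolation}
The next lemma replaces $P(k)$ by a sparse matrix that rarely changes. It is essential that the factor in front of $\Pi(k)$ in part (iii) does not depend on $Q$.

\begin{lemma}\label{lem:interp}
In the setting of Lemma~\ref{lem:schur}, let $\abs V=N$ and let $X$ contain the set $X_0$ that Lemma~\ref{lem:coarse} provides for $S(0)$ and $Q$. Let $\delta,\eta\in(0,1/2]$, and let $u$ be a signal with
\begin{equation}\label{eq:hosted}
 \eta\bigl(\Phi(k)-\Phi(k-1)\bigr)\le S(k)-S(k-1)\qquad\text{for all }k\ge1.
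\end{equation}
Then there are $\Theta\le(Q/\delta)^C$ and matrices $\widehat P(k)$, equal to the identity in the rows $X$, with the following properties.
\begin{enumerate}[(i)]
\item At most $\Theta N$ positions are nonzero for some $k$. Each row changes at most $\Theta$ times, and the rows of $\widehat P(k)$ in $Z(k)$ vanish.
\item $\norm{(\widehat P(k)-P(k))x}_{S(k)}\le\delta\norm{x}_{S'(k)}$ for all $k$ and $x$.
\item Write $u'(k)=\widehat P(k)^\T u(k)$ as a signal on $X$, keeping the jumps of $u$ at nodes of $X$ and creating one jump for each change of a sum $\sum_{i\notin X}\widehat P_{ij}(k)u_i(k)$. Weights can be chosen such that $u'$ is admissible for $S'$ and
\[
 \Pi'(k)\le100\,\eta^{-1}\Pi(k)+\eta^{-1}\Theta\,\norm{u(k)}_{S(k)^{-1}}^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: Estimates for one block.} Let $p_{ij}(k)$ be the entries of $P(k)$ and $p_{i*}(k)=1-\sum_{j\in X}p_{ij}(k)$. Take the blocks of Lemma~\ref{lem:coarse} for $S(0)$. The following notation refers to a block $U$, which we do not display. For $j\in X\cup\{*\}$ let $q_j(k)$ be the vector $(p_{ij}(k))_{i\in U}$, extended by zero. Put $c=c_U$, $\tilde x_j=x_j-x_{j(U)}$ and
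\[
 \pi_j(k)=\sum_{i\in U}p_{ij}(k)+\frac1c\sum_{i\in U,\ l\in V\setminus U}w_{il}(0)\,p_{lj}(k).
\]
The weights $w_{il}(0)$ occurring here sum to at most $c$. So the total mass of $\pi(k)$ is at most $2D$, and it does not depend on $k$. The $\pi_j$ with $j\in X$ decrease with $k$, and $\pi_*$ increases.

We claim that
\begin{equation}\label{eq:variance}
 \sum_Uc\sum_{j\in X\cup\{*\}}\pi_j(k)\,\tilde x_j^2\le11D\norm{x}_{S'(k)}^2 .
\end{equation}
Let $y=P(k)x$, so that $\norm y_{S(0)}\le\norm{y}_{S(k)}=\norm x_{S'(k)}$. With $j$ ranging over $X\cup\{*\}$,
\[
 \sum_jp_{lj}(k)\tilde x_j^2=\operatorname{var}_l+(y_l-x_{j(U)})^2,\qquad
 \operatorname{var}_l=\sum_jp_{lj}(k)x_j^2-y_l^2 .
\]
The vector $\operatorname{var}$ vanishes on $X\cup Z(k)$. At all other nodes, $(S(k)\operatorname{var})_l$ is the local energy $\mathcal E_l(y)$ for $S(k)$. The inverse of the submatrix of $S(k)$ on these nodes is entrywise at most $G$, whence $\operatorname{var}\le G\,\mathcal E(y)$. In \cref{eq:variance}, the term $\operatorname{var}_l$ with $l\in U$ has total coefficient at most $2c_U$. By \cref{eq:green} these terms contribute at most $4D\norm y_{S(k)}^2$. For the remaining terms we use \cref{eq:pointer} and $(y_l-x_{j(U)})^2\le2(y_l-y_i)^2+2(y_i-x_{j(U)})^2$. They contribute at most $(3D+4)\norm y_{S(0)}^2$, and \cref{eq:variance} follows.

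Next, for $j\in X$ and $k\le k'$,
\begin{equation}\label{eq:columns}
\begin{aligned}
 \norm{q_j(k)}_{S(k)}^2&\le c\,\pi_j(k)^2,\\
 \norm{q_j(k)-q_j(k')}_{S(k)}^2&\le c\,\pi_j(k)\bigl(\pi_j(k)-\pi_j(k')\bigr).
\end{aligned}
\end{equation}
Indeed, let $g_i(k)=\sum_{l\notin U}w_{il}(k)p_{lj}(k)$ for $i\in U$. This nonnegative vector decreases with $k$, and its entries sum to at most $c\pi_j(k)$. On $U\setminus Z(k)$ it agrees with $S(k)q_j(k)$. Hence $\norm{q_j(k)}_{S(k)}^2=q_j(k)^\T g(k)$, which gives the first bound. Since $S(k)\preceq S(k')$, the second left side is at most
\[
 q_j(k)^\T g(k)-2q_j(k')^\T g(k)+q_j(k')^\T g(k')\le\bigl(q_j(k)-q_j(k')\bigr)^\T g(k),
\]
and each entry of $q_j(k)-q_j(k')$ is at most $\pi_j(k)-\pi_j(k')$.

Finally, if $\pi_*(k)\le1/2$, then
\begin{equation}\label{eq:light}
 \sum_{i\in U}\varphi_i(k)\le2c\,\pi_*(k),\qquad\norm{q_*(k)}_{S(k)}^2\le3c\,\pi_*(k)^2 .
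\end{equation}
To see this, let $h=P(k)\one$. We have $h_i\ge1/2$ on $U$, so $U$ does not meet $Z(k)$ and $S(k)h$ vanishes on $U$. Omitting the argument $k$ and summing over $i\in U$ and $l\in V\setminus U$, we find
\[
 \sum\varphi_ih_i=\sum w_{il}(h_l-h_i)\le c\pi_*,\qquad
 \norm{q_*}_S^2=\sum\varphi_ip_{i*}+\sum w_{il}p_{i*}p_{l*}.
\]
These two relations give \cref{eq:light}.

\emph{Step 2: Freezing the index.} Put $\beta=\delta^2/(600D^2)$. For each block we divide $\{0,\dots,\kmax\}$ into intervals called \emph{cells}. The \emph{initial cell}, which may be empty, is $\{k:\pi_*(k)\le\beta\}$. On each of the other cells $\pi_*$ varies by at most $\beta^2$. At most $L=3D/\beta^2$ cells are needed. Let $\hat k$ be the last index of the cell containing $k$. Put $q_0(\hat k)=\one_U$ for the initial cell and $q_0(\hat k)=\sum_{j\in X}q_j(\hat k)$ otherwise. Given numbers $s_j=s_{U,j}\ge0$, define
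\begin{equation}\label{eq:Phat}
 (\widehat P(k)x)_U=q_0(\hat k)\,x_{j(U)}+\sum_{j\in X}s_j\,q_j(\hat k)\,\tilde x_j .
\end{equation}
Its rows in $Z(k)$ vanish. The exact extension is
\[
 (P(k)x)_U=\Bigl(\sum_{j\in X}q_j(k)\Bigr)x_{j(U)}+\sum_{j\in X}q_j(k)\,\tilde x_j .
\]

Suppose for the moment that all $s_j=1$, and measure differences in the squared $S(k)$-norm. We have $\sum_{j\in X}(\pi_j(k)-\pi_j(\hat k))=\pi_*(\hat k)-\pi_*(k)\le\beta$. By \cref{eq:columns} and the Cauchy--Schwarz inequality, the second terms differ by at most $\beta c\sum_{j\in X}\pi_j(k)\tilde x_j^2$. The coefficients of $x_{j(U)}=-\tilde x_*$ differ by at most $3\beta c\pi_*(k)$ on the initial cell, by \cref{eq:light}. On the other cells they differ by at most $2D\beta^2c\le2D\beta c\pi_*(k)$, by \cref{eq:columns}. Now \cref{eq:blocks,eq:variance} bound the total squared error by $132D^2\beta\norm x_{S'(k)}^2$. So (ii) holds with $\delta/2$ when all $s_j=1$.

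\emph{Step 3: Sparsification.} For a jump $a$ at a node outside $X$ let
\[
 p_{aj}=p_{i_aj}(\omega_a),\qquad h_a=\sum_{j\in X}p_{aj},\qquad
 \bar x_a=h_a^{-1}\sum_{j\in X}p_{aj}x_j,
\]
with $\bar x_a=0$ if $h_a=0$. We introduce variables $x,x'\in\R^X$, a scalar $t_U$ for each block, and vectors $\xi_{U,\hat k},\zeta_{U,\hat k}\in\R^U$ for each of its cells. These are at most $(2L+3)N$ scalars. For each pair $(U,j)$ with $j\in X$ and $\pi_j(0)>0$ consider the positive semidefinite form
\begin{align*}
 B_{U,j}={}&\pi_j(0)\Bigl(\sqrt c\,\tilde x_j+t_U+\sum_{\hat k}\frac{\xi_{U,\hat k}^\T S(\hat k)q_j(\hat k)}{\sqrt c\,\pi_j(0)}\Bigr)^2\\
 &+\sum_{\hat k}\sum_{i\in U}p_{ij}(\hat k)\,(\zeta_{U,\hat k})_i^2
 +\sum_{a:\ i_a\in U}\alpha_ah_ap_{aj}\,(x'_j-\bar x'_a)^2 .
\end{align*}
We choose the $s_{U,j}$ by applying Theorem~\ref{thm:dhs} to all these forms, with $\gamma=\beta/(8DL)$, and put $s_{U,j}=0$ for the other pairs. This proves (i).

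Letting only $t_U$, only $x$, or only one entry of $\zeta$ be nonzero gives
\begin{equation}\label{eq:masses}
\begin{gathered}
 \sum_js_j\pi_j(0)\le4D,\qquad
 \sum_Uc\sum_js_j\pi_j(0)\tilde x_j^2\le22D\norm x_{S'(0)}^2,\\
 \Bigl|\sum_j(s_j-1)p_{ij}(\hat k)\Bigr|\le\gamma\sum_jp_{ij}(\hat k).
\end{gathered}
\end{equation}
Here and from now on $j$ ranges over $X$. By \cref{eq:columns}, each fraction in $B_{U,j}$ has modulus at most $\norm{\xi_{U,\hat k}}_{S(\hat k)}$. We now fix $k$, let $\xi$ be supported on the cells containing $k$, and pair it in \cref{eq:bilinear} first with $x$ and then with $t_U=1$. Taking the supremum over $\xi$ yields
\begin{align}
 \sum_U\Bigl\lVert\sum_j(s_j-1)q_j(\hat k)\tilde x_j\Bigr\rVert_{S(\hat k)}^2&\le22D^2\gamma^2\norm x_{S'(0)}^2,\label{eq:sparse1}\\
 \Bigl\lVert\sum_j(s_j-1)q_j(\hat k)\Bigr\rVert_{S(\hat k)}&\le2D\gamma\sqrt c .\label{eq:sparse2}
\end{align}
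Since $S(k)\preceq S(\hat k)$ and $S'(0)\preceq S'(k)$, Step~2 together with \cref{eq:sparse1,eq:blocks} proves (ii).

We rewrite \cref{eq:Phat} as $\sum_js_jq_j(\hat k)x_j+\rho(\hat k)x_{j(U)}$ with $\rho(\hat k)=q_0(\hat k)-\sum_js_jq_j(\hat k)$. From \cref{eq:light,eq:masses,eq:sparse2} we get, summing over all cells of a block,
\begin{equation}\label{eq:rho}
 \sum_{\hat k}\norm{\rho(\hat k)}_{S(\hat k)}\le2\beta\sqrt c,\qquad
 \sum_{\hat k}\abs{\rho_i(\hat k)}\le2\beta\quad(i\in U).
\end{equation}

\emph{Step 4: The new weights.} By \cref{eq:hosted,eq:increment},
\[
 \eta\sum_{\omega_a\le k}\alpha_ap_{aj}p_{al}\le\bigl(S'(k)-S'(0)\bigr)_{jl},
\]
where the sum runs over jumps outside $X$. For $j\ne l$ the right side is at most $\abs{S'(0)_{jl}}$, and its sum over $l$ is at most the $j$-th row sum of $S'(k)$. Also, $h_a\sum_jp_{aj}(x_j-\bar x_a)^2=\sum_{j<l}p_{aj}p_{al}(x_j-x_l)^2$ and $h_a^2\bar x_a^2\le h_a\sum_jp_{aj}x_j^2$. With \cref{eq:form} and the variable $x'$ of Step~3 we obtain
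\begin{equation}\label{eq:transport}
\begin{aligned}
 \sum_a\alpha_ah_a\sum_js_jp_{aj}(x_j-\bar x_a)^2&\le2\eta^{-1}\norm x_{S'(0)}^2,\\
 \sum_{\omega_a\le k}\alpha_ah_a^2\bar x_a^2&\le\eta^{-1}\norm x_{S'(k)}^2 .
\end{aligned}
\end{equation}
Note also that \cref{eq:hosted} implies $\eta\Phi(k)\le\diag(\varphi(k))\preceq S(k)$.

Fix $k_0$. For $k\ge k_0$ we have $u(k)=u(k_0)-\sum_{\omega_a>k_0}z_a1_{k\ge\omega_a}e_{i_a}$. The contribution of a block $U$ to $u'_j(k)$ is therefore a sum of terms of three kinds:
\begin{enumerate}[(a)]
\item $-z_a\cdot1_{k\ge\omega_a}\,s_jp_{i_aj}(\hat k)$, where $i_a\in U$ and $\omega_a>k_0$;
\item $-z_a\cdot1_{k\ge\omega_a}\,\rho_{i_a}(\hat k)$ for the same $a$, if $j=j(U)$;
\item the product of $u(k_0)_U$ with column $j$ of $\widehat P(k)$.
\end{enumerate}
We attach a weight to every step that the coefficient in such a term makes from $k-1$ to $k$. This is done for all $a$ and $k$, without reference to $k_0$. The new jump at node $j$ and index $k$ receives the sum of the weights attached there. By \cref{eq:cs}, we may estimate the contributions to $\Pi'(k_0)$ separately.

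(a) A step of size $t$ gets the weight $\alpha_ah_a\abs t$. The coefficient rises once and then decreases, so its steps have total modulus at most $2s_jp_{i_aj}(\hat\omega_a)$. By \cref{eq:masses} the sum of this over $j$ is at most $4h_a$. So $a$ contributes at most $4z_a^2/\alpha_a$ to $\Pi'(k_0)$. It contributes to $x^\T\Phi'(k)x$ only if $\omega_a\le k$, and then at most
\[
 2\alpha_ah_a\sum_js_jp_{i_aj}(\hat\omega_a)x_j^2
 \le4\alpha_ah_a\sum_js_jp_{aj}(x_j-\bar x_a)^2+8\alpha_ah_a^2\bar x_a^2 .
\]
By \cref{eq:transport} the total is at most $16\eta^{-1}\norm x_{S'(k)}^2$.

(b) Let $t_a\le2\sum_{\hat k\ge\omega_a}\abs{\rho_{i_a}(\hat k)}$ be the total modulus of the steps. A step of size $t$ gets the weight $\alpha_at_a\abs t$. Then $a$ contributes at most $z_a^2/\alpha_a$ to $\Pi'(k_0)$. We claim that for each block
\[
 \sum_{i_a\in U,\ \omega_a\le k}\alpha_at_a^2\le16\,\eta^{-1}\beta\,c\,\pi_*(k).
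\]
If $k$ is in the initial cell, this follows from $t_a\le4\beta$ and \cref{eq:light}. Otherwise $\pi_*(k)>\beta$, and Minkowski's inequality with \cref{eq:rho} gives
\[
 \Bigl(\sum_{i_a\in U}\alpha_at_a^2\Bigr)^{1/2}\le2\sum_{\hat k}\norm{\rho(\hat k)}_{\Phi(\hat k)}\le4\beta\sqrt{c/\eta},
\]
which proves the claim. By \cref{eq:variance}, the contribution to $x^\T\Phi'(k)x$ is at most $176D\beta\eta^{-1}\norm x_{S'(k)}^2\le\eta^{-1}\norm x_{S'(k)}^2$.

(c) Let $\nu_j=s_j\pi_j(0)+1_{j=j(U)}$, so that $\sum_j\nu_j\le5D$. For $k\ge k_0$, the part of column $j$ of $\widehat P(k)$ in $U$ has $S(k_0)$-norm at most $\sqrt c\,\nu_j$, by \cref{eq:columns,eq:rho}. Steps occur only at the first index of a cell other than the initial one. Each gets the weight $c\nu_j/\Theta_0$, where $\Theta_0=154LD^2/\beta$. By \cref{eq:blocks}, the contribution to $\Pi'(k_0)$ is at most $40LD\Theta_0\norm{u(k_0)}_{S(k_0)^{-1}}^2$. Only blocks with $\pi_*(k)>\beta$ contribute to $x^\T\Phi'(k)x$. By \cref{eq:masses,eq:variance} they contribute at most
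\[
 \frac L{\Theta_0}\sum_Uc\Bigl(2\sum_js_j\pi_j(0)\tilde x_j^2+\frac{10D}\beta\,\pi_*(k)\tilde x_*^2\Bigr)\le\norm x_{S'(k)}^2 .
\]

The jumps of $u$ at nodes of $X$ keep their weights. Their contribution to $x^\T\Phi'(k)x$ is at most $\norm{P(k)x}_{\Phi(k)}^2\le\eta^{-1}\norm x_{S'(k)}^2$. Altogether $\Phi'(k)\preceq20\eta^{-1}S'(k)$ and
\[
 \Pi'(k_0)\le5\Pi(k_0)+40LD\Theta_0\norm{u(k_0)}_{S(k_0)^{-1}}^2 .
\]
Multiplying all weights by $\eta/20$ gives (iii).
\end{proof}

\subsection{One stage of coarsening}
Restriction copies a jump to many nodes, and on a coarse level there may be far more jumps than nodes. We therefore compress the signal first. Jumps of small total weight are reassigned to a coarser node, which takes no arithmetic. The others are merged, and each of them is paid for only once.

\begin{lemma}\label{lem:stage}
Let $0<\eta\le\varepsilon\le1/2$, $Q\ge3$ and $K\ge1$. Let $S$ be a monotone family on a set $V$ of $N$ nodes and $u$ an admissible signal. Assume that quadratic forms $E(k)$ in $v$ satisfy
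\[
 \Pi(k)\le KE(k),\qquad\norm{u(k)}_{S(k)^{-1}}^2\le4E(k).
\]
Then there is a set $V'\subset V$ of at most $2N/Q$ nodes carrying a monotone family $S'$ and an admissible signal $u'$. On $V\setminus V'$ there are vectors $\hat u(k)$ of linear forms in $v$ and positive definite matrices $M(k)$ with $(1-\varepsilon)\diag M(k)\preceq M(k)\preceq(1+\varepsilon)\diag M(k)$. With $\Theta=(Q/\eta)^C$, they have the following properties.
\begin{enumerate}[(i)]
\item $\bigl(\norm{\hat u(k)}_{M(k)^{-1}}^2+\norm{u'(k)}_{S'(k)^{-1}}^2\bigr)^{1/2}$ differs from $\norm{u(k)}_{S(k)^{-1}}$ by at most $C\eta\sqrt{E(k)}$.
\item $\Pi'(k)\le(100K/\eta+\Theta)E(k)$.
\item Some number $J$ of the jumps of $u$ are \emph{used up}. The signal $u'$ has the other jumps, with unchanged values, and at most $\Theta K^2N$ new ones. The entries of $\hat u$ change at most $J+\Theta K^2N$ times in total. All their values and the signal $u'$ are computed from the signal $u$ in $C(J+\Theta K^2N)$ operations.
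\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: Levels.} Take $X_0$ and $D$ from Lemma~\ref{lem:coarse} for $S(0)$. We define sets $V=V_0\supset V_1\supset\dots\supset X_0$ as in \cite{LPS}. Let $S_r(0)$ be the Schur complement of $S(0)$ on $V_r$. Sample the nodes of $V_r\setminus X_0$ independently with probability $\varepsilon/2$. Keep those sampled nodes $i$ whose edges to other sampled nodes have total weight at most $\varepsilon S_r(0)_{ii}$. By Markov's inequality, each node of $V_r\setminus X_0$ is kept with probability at least $\varepsilon/4$. Let $F_r$ be an outcome containing at least a fraction $\varepsilon/8$ of these nodes, and put $V_{r+1}=V_r\setminus F_r$. After $R\le C\varepsilon^{-1}\log Q$ steps, $V'=V_R$ has at most $2N/Q$ nodes.

For $i\in F_r$ let $d_i=S_r(0)_{ii}$. Let $U$ be the block of $i$ for $X=V_{r+1}$, and put $j(i)=j(U)$. The vector $\one_U$ vanishes on $V_{r+1}$, so the diagonal dominance on $F_r$ gives $c_U\ge(1-\varepsilon)d_i$. By \cref{eq:pointer},
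\begin{equation}\label{eq:forest}
 \sum_{i\notin V'}d_i(x_i-x_{j(i)})^2\le2DR\norm x_{S(0)}^2 .
\end{equation}

\emph{Step 2: Moving jumps.} Put $\theta=\eta^2/(2DR^2K)$. In rounds $r=0,\dots,R-1$, do the following for each $i\in F_r$. Sort the jumps now at $i$ by increasing index. Move the longest initial segment of total weight at most $\theta d_i$ to $j(i)$, discarding it if $j(i)=*$. The jumps that do not end up in $V'$ are the ones we call used up.

Let $i'_a$ be the position of jump $a$ after a given number of rounds. A jump moves at most $R$ times, so by \cref{eq:forest}
\[
 \sum_a\alpha_a(x_{i_a}-x_{i'_a})^2\le R\theta\sum_{i\notin V'}d_i(x_i-x_{j(i)})^2\le\frac{\eta^2}K\norm x_{S(0)}^2 .
\]
This has two consequences. At all times during the process,
\begin{equation}\label{eq:moved}
 \sum_{\omega_a\le k}\alpha_ax_{i'_a}^2\le4\norm x_{S(k)}^2 .
\end{equation}
Moreover, $\abs{\sum_{\omega_a>k}z_a(x_{i_a}-x_{i'_a})}\le\eta\sqrt{E(k)}\norm x_{S(k)}$. Thus the moves change $u(k)$ by at most $\eta\sqrt{E(k)}$ in the $S(k)^{-1}$-norm.

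\emph{Step 3: Merging jumps.} For $i\notin V'$ consider the sorted list of Step~2, including the segment moved away. Let $W_i(k)$ be the total weight of its jumps with index at most $k$. By \cref{eq:moved},
\begin{equation}\label{eq:visits}
 \sum_{i\notin V'}W_i(k)x_i^2\le4R\norm x_{S(k)}^2,\qquad
 W_i(k)\le4\min_{x_i=1}\norm x_{S(k)}^2 .
\end{equation}
The \emph{height} of a jump is the total weight of the list up to and including it. The jumps that stay at $i$ have height greater than $\theta d_i$. Divide them greedily into consecutive groups, each extending as long as the height is at most $1+\theta$ times that of its first member. Replace every group by one jump with the index of its first member, adding up values and weights. By \cref{eq:cs} this does not increase $\Pi(k)$.

For given $i$ and $k$, at most one group has both members of index at most $k$ and members of larger index. The latter have total weight at most $\theta W_i(k)$. By \cref{eq:visits} and the Cauchy--Schwarz inequality, merging changes $u(k)$ by at most $(4R\theta\Pi(k))^{1/2}\le2\eta\sqrt{E(k)}$ in the $S(k)^{-1}$-norm. It adds at most $4R\theta S(k)\preceq S(k)$ to $\Phi(k)$. From now on $u$ denotes the compressed signal. It satisfies $\Phi(k)\preceq5S(k)$ and $\norm{u(k)}_{S(k)^{-1}}\le4\sqrt{E(k)}$.

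\emph{Step 4: Elimination.} The monotone family $S_0(k)=S(k)+\eta\Phi(k)$ satisfies \cref{eq:hosted} and $S_0(0)=S(0)$. It lies between $S(k)$ and $(1+5\eta)S(k)$. Put $\Lambda=(R/\eta)^2$. Recursively in $r$, call a node $i\in F_r$ \emph{grounded} at $k$ if $S_r(k)_{ii}>\Lambda d_i$. Then let $P_{r+1}(k)$ and $S_{r+1}(k)$ be given by Lemma~\ref{lem:schur} for the family $S_0$ and $X=V_{r+1}$, with $Z(k)$ the grounded nodes outside $X$. These sets increase with $k$ and are empty for $k=0$. Let $P_0(k)=I$.

If $i$ is not grounded at $k$, then $W_i(k)\le4\Lambda d_i$ by \cref{eq:visits}. So the number of jumps of $u$ at $i$ before $i$ becomes grounded is at most
\begin{equation}\label{eq:count}
 1+\frac{\log(4\Lambda/\theta)}{\log(1+\theta)}\le(Q/\eta)^CK^2 .
\end{equation}

Fix $k$ and omit it. For $x\in\R^{V_{r+1}}$ let $y$ be its extension to $V_r$ of least $S_r$-norm. Let $y^0$ be the least extension vanishing on the set $Z$ of grounded nodes of $F_r$. For $i\in Z$ we have, with the weights of $S_r$,
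\[
 \varphi_iy_i=\sum_lw_{il}(y_l-y_i),\qquad\sum_lw_{il}\le d_i,\qquad\varphi_i\ge(S_r)_{ii}/2 .
\]
Hence $\varphi_i^2y_i^2\le d_i\mathcal E_i(y)$ and $(S_r)_{ii}y_i^2\le4\mathcal E_i(y)/\Lambda$. As $y$ is $S_r$-orthogonal to all vectors supported on $F_r$, comparing $y^0$ with $y-y_Z$ gives
\[
 \norm{y^0-y}_{S_r}^2=\norm{y^0}_{S_r}^2-\norm y_{S_r}^2\le\norm{y_Z}_{S_r}^2\le\frac{16}\Lambda\norm y_{S_r}^2 .
\]
Let $u_r=P_r^\T u$, and let $M_r$ be the submatrix of $S_r$ on $F_r$. Note that $\norm{u_r}_{S_r^{-1}}\le\norm u_{S_0^{-1}}$. If we extended by $y$ in place of $y^0$, block elimination would give the identity
\[
 \norm{u_r}_{S_r^{-1}}^2=\norm{(u_r)_{F_r}}_{M_r^{-1}}^2+\norm{u_{r+1}}_{S_{r+1}^{-1}}^2 .
\]
By the preceding estimate, the square roots of its two sides differ by at most $C\Lambda^{-1/2}\sqrt E$. Adding up over the $R$ levels, we see that
\begin{equation}\label{eq:telescope}
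 \Bigl(\sum_{r<R}\norm{(P_r^\T u)_{F_r}}_{M_r^{-1}}^2+\norm{P_R^\T u}_{S_R^{-1}}^2\Bigr)^{1/2}
\end{equation}
differs from $\norm u_{S_0^{-1}}$ by at most $C\eta\sqrt E$.

\emph{Step 5: Restriction.} For $r=1,\dots,R$ apply Lemma~\ref{lem:interp} to $S_0$ and $u$, with $X=V_r$ and $\delta=\eta/R$. This gives matrices $\widehat P_r$, and we let $\widehat P_0=I$. Put
\[
 \hat u_{F_r}=(\widehat P_r^\T u)_{F_r},\qquad M=M_0\oplus\dots\oplus M_{R-1},\qquad u'=\widehat P_R^\T u,\qquad S'=S_R .
\]
The diagonal dominance from Step~1 persists for all $k$ by monotonicity, which gives the bounds on $M(k)$. By Lemma~\ref{lem:interp}(ii) and duality, replacing $P_r$ by $\widehat P_r$ changes each norm in \cref{eq:telescope} by at most $4\delta\sqrt E$. This proves (i). Assertion (ii) follows from Lemma~\ref{lem:interp}(iii).

For (iii), merging and running sums give all values of the $u_i(k)$, $i\notin V'$, in $CJ$ operations. For $i\notin V_r$, a product $(\widehat P_r)_{ij}(k)\,u_i(k)$ changes only when row $i$ changes, or at a jump before $i$ is grounded. By Lemma~\ref{lem:interp}(i) and \cref{eq:count}, there are at most $\Theta K^2N$ such products and changes over all $r$. Each is computed in $C$ operations. Collecting them gives $u'$, and a running sum at each node outside $V'$ gives $\hat u$. The values of the jumps that ended up in $V'$ are never accessed.
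\end{proof}

\subsection{The full hierarchy}
\begin{theorem}\label{thm:family}
Let $S(0),\dots,S(\kmax)$ be a monotone family of $m\times m$ matrices and $0<\varepsilon\le1/2$. There are $p\le m\varepsilon^{-C}$ vectors $\psi_j$ and intervals $J_j\subset\{0,\dots,\kmax\}$ such that each $k$ lies in exactly $m$ intervals and
\begin{equation}\label{eq:family}
 S(k)^{-1}\approx_\varepsilon\sum_{j:\ k\in J_j}\frac{\psi_j\psi_j^\T}{\psi_j^\T S(k)\psi_j}\qquad\text{for all }k .
\end{equation}
The matrix $\Psi=[\psi_1,\dots,\psi_p]$ and its transpose can be applied in $m\varepsilon^{-C}$ operations. A randomized algorithm finds these objects in an expected number of arithmetic steps polynomial in $m$, $\kmax$ and $1/\varepsilon$.
\end{theorem}
\begin{proof}
Let $E(k)=v^\T S(k)^{-1}v$. We start from the signal $u(k)=v$, which has no jumps, and from $K_0=1$. For $s=0,1,\dots$ we apply Lemma~\ref{lem:stage} with
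\[
 \eta_s=\frac{\varepsilon}{C_0(s+1)^2},\qquad Q_s=4\Bigl(\frac{100}{\eta_s}\Bigr)^2,\qquad K_{s+1}=\frac{100K_s}{\eta_s}+\Theta_s,
\]
until no nodes are left. We choose the absolute constant $C_0$ such that the errors in Lemma~\ref{lem:stage}(i) sum to at most $\varepsilon\sqrt{E(k)}$. The hypotheses of the lemma then hold at every stage.

Let $g_s=\prod_{r<s}(100/\eta_r)$. The number of nodes at stage $s$ is $N_s\le m2^{-s}g_s^{-2}$, and $K_s\le(s+1)\Theta_sg_s$. Since $\Theta_s\le((s+1)/\varepsilon)^C$,
\[
 \sum_s\Theta_sK_s^2N_s\le m\sum_s2^{-s}(s+1)^2\Theta_s^3\le m\varepsilon^{-C}.
\]
This bounds the number of jumps ever created. Each jump is used up at most once. So the number of operations and the number of changes in the entries $\hat u_i$ are at most $m\varepsilon^{-C}$, too.

Every node $i$ is eliminated at exactly one stage and yields a step function $\hat u_i(k)$. On each interval $J_j$ between its changes, this function is a linear form $\psi_j^\T v$. We have thus computed $\Psi^\T v$. Running the same sequence of operations backwards in transposed form applies $\Psi$, at a cost of the same order.

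Let $\Psi_k$ be the square matrix with the columns $\psi_j$, $k\in J_j$. Combining Lemma~\ref{lem:stage}(i) over all stages and replacing the matrices $M(k)$ by their diagonals, we get $S(k)^{-1}\approx_{C\varepsilon}\Psi_k\Delta_k^{-1}\Psi_k^\T$ with a positive diagonal matrix $\Delta_k$. Hence $\Psi_k$ is nonsingular and $\Psi_k^\T S(k)\Psi_k\approx_{C\varepsilon}\Delta_k$. So we may replace $\Delta_k$ by the diagonal of $\Psi_k^\T S(k)\Psi_k$, doubling the error. This is \cref{eq:family} after rescaling $\varepsilon$.

The setup consists of at most $1+\log_2m$ stages. Each requires polynomially many linear solves, tree computations and calls of Theorem~\ref{thm:dhs}. The random choices of $X_1$ and $F_r$ can be checked, and they succeed with probability at least $1/2$ and $\varepsilon/8$, respectively.
\end{proof}

\section{Matrix functions and CF-matrices}\label{sec:functions}
In this section $A\in\R^{m\times m}$ is a symmetric nonsingular M-matrix with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$, and $0<\varepsilon\le1/2$.

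\subsection{Shifted systems}
\begin{theorem}\label{thm:shifts}
There are $p\le m\varepsilon^{-C}$ unit vectors $\psi_j$ and intervals $I_j\subset[0,\infty)$ such that, with $\lambda_j=\psi_j^\T A\psi_j$,
\[
 (A+\sigma I)^{-1}\approx_\varepsilon\sum_{j:\ \sigma\in I_j}\frac{\psi_j\psi_j^\T}{\lambda_j+\sigma}\qquad\text{for all }\sigma\ge0 .
\]
Each sum has exactly $m$ terms, and $\Psi$ and $\Psi^\T$ can be applied in $m\varepsilon^{-C}$ operations. The expected setup time is polynomial in $m$, $1/\varepsilon$ and $\log(\lambda_{\max}/\lambda_{\min})$.
\end{theorem}
\begin{proof}
The diagonal matrix $\Gamma=\diag(A^{-1}\one)$ is positive, and $\Gamma A\Gamma$ is an SDDM matrix. Let $\sigma_0=0$ and $\sigma_k=\varepsilon\lambda_{\min}e^{\varepsilon(k-1)}$, up to the first index $\kmax$ with $\sigma_{\kmax}\ge\lambda_{\max}/\varepsilon$. Put $\sigma_{\kmax+1}=\infty$. Apply Theorem~\ref{thm:family} to $S(k)=\Gamma(A+\sigma_kI)\Gamma$, multiply the vectors by $\Gamma$, and normalize them. This gives the assertion for $\sigma=\sigma_k$.

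Let $I_j$ be the union of the intervals $[\sigma_k,\sigma_{k+1})$ with $k\in J_j$. For $\sigma\in[\sigma_k,\sigma_{k+1})$ there is a scalar $t>0$ with $A+\sigma I\approx_\varepsilon t(A+\sigma_kI)$. Namely, $t=1$ if $k<\kmax$, and $t=\sigma/\sigma_k$ otherwise. The same relation holds between $\lambda_j+\sigma$ and $t(\lambda_j+\sigma_k)$. The assertion follows with $3\varepsilon$, and we rescale $\varepsilon$.
\end{proof}

\subsection{Stieltjes functions}
Integrating Theorem~\ref{thm:shifts} against $\mu$ already approximates $f(A)$. For a rational function, however, knowing $\mu$ means knowing the poles. By smoothing the ends of the intervals we arrive at a formula that needs only values of $f$.

\begin{theorem}\label{thm:functions}
There are $p\le m\varepsilon^{-C}$ vectors $\psi_j$, points $\lambda_j>0$ and real numbers $c_j$, depending only on $A$ and $\varepsilon$, such that every Stieltjes function satisfies
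\[
 f(A)\approx_\varepsilon\sum_{j=1}^pc_jf(\lambda_j)\,\psi_j\psi_j^\T .
\]
The costs of applying $\Psi$ and $\Psi^\T$ and of the setup are as in Theorem~\ref{thm:shifts}.
\end{theorem}
\begin{proof}
Take the objects of Theorem~\ref{thm:shifts}. For $t>0$ and $\lambda>0$, the quotient $(\lambda+t\sigma)/(\lambda+\sigma)$ lies between $1$ and $t$. Using the theorem at the shift $t\sigma$, we obtain
\begin{equation}\label{eq:dilate}
 \sum_{j:\ t\sigma\in I_j}\frac{\psi_j\psi_j^\T}{\lambda_j+\sigma}\approx_{\varepsilon+\abs{\log t}}(A+\sigma I)^{-1}.
\end{equation}
Let $t$ be random with density proportional to $t^{\nu-1}(1+t)^{-2\nu}$, where $\nu=\lceil\varepsilon^{-2}\rceil$. Then $t$ and $1/t$ have the same distribution. The first two moments of $t$ are $\nu/(\nu-1)$ and $\nu(\nu+1)/((\nu-1)(\nu-2))$, so $(t-1)^2$ has mean at most $C/\nu$. Hence $\max(t,1/t)$ has mean at most $1+C\varepsilon$. By Jensen's inequality, its reciprocal has mean at least $1/(1+C\varepsilon)$. Averaging \cref{eq:dilate} gives, for $\sigma>0$,
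\[
 \sum_jg_j(\sigma)\psi_j\psi_j^\T\approx_{C\varepsilon}(A+\sigma I)^{-1},\qquad
 g_j(\sigma)=\frac{\operatorname{Prob}(t\sigma\in I_j)}{\lambda_j+\sigma}.
\]

For $0<b<\infty$, the probability that $t\sigma<b$ is a polynomial of degree $2\nu-1$ in $b/(b+\sigma)$. So $g_j$ is a rational function that is nonnegative on $(0,\infty)$ and vanishes at infinity. It has fewer than $4\nu$ poles, counted with multiplicity, and all are negative. Move the zeros of its denominator slightly, so that they become distinct and $g_j$ changes by a factor between $e^{-\varepsilon}$ and $e^{\varepsilon}$ on $[0,\infty)$. Then $g_j(\sigma)=\sum_lc_{jl}/(\lambda_{jl}+\sigma)$. We repeat $\psi_j$ once for each term and renumber.

This proves the assertion, with $C\varepsilon$, for $f(z)=1/(z+\sigma)$ and $\sigma>0$. It holds for $\sigma=0$ by continuity. Multiplying by $\sigma$ and letting $\sigma\to\infty$ gives it for $f=1$. The general case follows by integration in \cref{eq:stieltjes}, and we rescale $\varepsilon$.
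\end{proof}

\begin{remark}\label{rem:fixed}
If $f\neq0$ is a Stieltjes function, then $1/f$ is a nonnegative mixture of $1$, $z$ and functions $z/(z+\sigma)$; see \cite{SSV}. So $f(A)^{-1}$ is again a symmetric M-matrix, and after diagonal scaling \cite{LPS} yields a spectrally equivalent approximation of $f(A)$ of linear size. That construction has to be repeated for every $f$. What Theorem~\ref{thm:functions} adds is that one transform of linear size serves all $f$. For instance, the single vector $\Psi^\T v$ determines $v^\T f(A)v$ for all Stieltjes functions up to the factor $e^{\pm\varepsilon}$.
\end{remark}

\subsection{Multilevel block Jacobi}
The block Jacobi method of \cite{FKT} solves one tridiagonal system with the matrix $T_n(a_{ii})$ for each diagonal entry $a_{ii}$ of $A$. With the objects of Theorem~\ref{thm:functions}, its multilevel counterpart is
\[
 \mathcal B=\sum_{j=1}^pc_j\,T_n(\lambda_j)^{-1}\otimes\psi_j\psi_j^\T .
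\]

\begin{corollary}\label{cor:cf}
Assume that $T_n(z)$ is regular, that its Weierstrass canonical form is diagonal, and that its finite eigenvalues are real and nonpositive. Then $\mathcal B\,T_n(A)$ is diagonalizable with all eigenvalues in $[e^{-\varepsilon},e^{\varepsilon}]$. One application of $\mathcal B$ takes $(n+1)m\varepsilon^{-C}$ operations.
\end{corollary}
\begin{proof}
By assumption there are nonsingular matrices $U,V$ with
\[
 UT_n(z)V=\diag\bigl(1/f_0(z),\dots,1/f_n(z)\bigr),
\]
where each $f_i$ is either $1$ or $1/(z-\tau_i)$ with $\tau_i\le0$. In particular, all $T_n(\lambda_j)$ are nonsingular. The matrix $(V^{-1}\otimes I)\,\mathcal B\,T_n(A)\,(V\otimes I)$ is block diagonal with blocks
\[
 \Bigl(\sum_jc_jf_i(\lambda_j)\psi_j\psi_j^\T\Bigr)f_i(A)^{-1}.
\]
The $f_i$ are Stieltjes functions. By Theorem~\ref{thm:functions}, each block is similar to a symmetric matrix with eigenvalues in $[e^{-\varepsilon},e^\varepsilon]$. Applying $\mathcal B$ requires $n+1$ products with each of $\Psi^\T$ and $\Psi$, and $p$ tridiagonal solves of size $n+1$.
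\end{proof}

For $\varepsilon=1/4$, say, the error propagator $I-\mathcal BT_n(A)$ thus has spectral radius below $0.3$, for all $A$ and all such pencils. The canonical form enters only the proof.

\section{Examples}\label{sec:examples}
We illustrate the results with the two functions of \cite[Section~5]{FKT}. As before, $A$ is a symmetric nonsingular M-matrix.

\begin{example}[Exponential function]
The function $e^{-z}$ is not a Stieltjes function, and its diagonal Pad\'e approximations of degree at least two have nonreal poles. Corollary~\ref{cor:cf} does not apply, but we still obtain an absolute error bound. The functions $\sigma/(z+\sigma)$, $\sigma>0$, span a dense subspace of $C_0[0,\infty)$. Given $\delta>0$, we can therefore choose a finite sum with
\[
 \Bigl|e^{-z}-\sum_l\frac{a_l\sigma_l}{z+\sigma_l}\Bigr|\le\delta\qquad\text{for all }z\ge0 .
\]
Take $\Psi$ from Theorem~\ref{thm:shifts} with $\varepsilon\sum_l\abs{a_l}\le\delta$, and use it for the shifts $\sigma_l/t$. For every $t>0$ this gives a diagonal matrix $\Delta_t$ with
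\[
 \norm{e^{-tA}-\Psi\Delta_t\Psi^\T}_2\le3\delta .
\]
One transform serves all times $t$. Its cost per unknown depends only on $\delta$.
\end{example}

\begin{example}[Inverse square root]
The $(n,n)$ Pad\'e approximation of $z^{-1/2}$ at $z=1$ is
\[
 r(z)=\frac1{\sqrt z}\,\frac{(1+\sqrt z)^{2n+1}-(1-\sqrt z)^{2n+1}}{(1+\sqrt z)^{2n+1}+(1-\sqrt z)^{2n+1}} .
\]
It has the $n$ simple poles $-\tan^2\bigl((2i-1)\pi/(4n+2)\bigr)$, $i=1,\dots,n$. The pencil built from the contracted continued fraction in \cite{FKT} has size $n+1$ and a singular matrix $T_n^{(1)}$. Its eigenvalues are therefore these poles and $\infty$, all simple, and Corollary~\ref{cor:cf} applies for every $n$.

The first block of $\mathcal B(e_1\otimes v)$ is $\sum_jc_jr(\lambda_j)\psi_j\psi_j^\T v$. Once the scalars $r(\lambda_j)$ are stored, it costs $m\varepsilon^{-C}$ operations, independently of $n$. Since $z^{-1/2}$ is itself a Stieltjes function, we may equally use the scalars $\lambda_j^{-1/2}$. The resulting vector $y$ satisfies
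\[
 \norm{y-A^{-1/2}v}_{A^{1/2}}\le(e^\varepsilon-1)\,\norm{A^{-1/2}v}_{A^{1/2}} .
\]
\end{example}

\section{Conclusion and Outlook}
Every symmetric nonsingular M-matrix has a multilevel hierarchy that approximates all its resolvents with nonnegative shifts, and hence all its Stieltjes functions, in the Loewner order. At fixed accuracy the hierarchy has linear size, with a constant that does not depend on the matrix. For this class of matrices, and for diagonalizable pencils with nonpositive finite eigenvalues, it answers the coarsening question of \cite{FKT}. The coarsening can be chosen from $A$ alone, and the continued fraction enters only through tridiagonal solves.

Several questions remain open. We have not shown that the setup can be done in nearly linear time, and we have not tried to make the exponent $C$ small. The coefficients $c_j$ in Theorem~\ref{thm:functions} may be large and of both signs, unlike the weights in Theorem~\ref{thm:shifts}, so their effect in floating point arithmetic needs study. Nonreal poles are not covered by Corollary~\ref{cor:cf}. Finally, the proof relies on the nonnegativity of the matrices $P(k)$, and so it does not apply to the gauge covariant operators of lattice field theory.

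\end{document}
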